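# When is sensitivity analysis for generalized complier effects NP-hard? Extrapolation marks the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Huang (2025) assess a generalized complier effect by letting every generalization weight err by a factor of at most $\Gamma$. They describe the resulting optimization for their weighted estimator as NP-hard, replace it with a conservative bound, and suggest that the analysis carries over readily to their covariate-adjusted weighted least squares (WLS) estimator. We show that the difficulty lies the other way around. The exact range of the weighted estimator is computable in $O(n\log n)$ operations. For WLS there is a sharp threshold in an explicit leverage index $\kappa$. In balanced samples, the range is given by two linear programs when $\kappa\le1$, while deciding whether it contains zero is NP-complete under any larger bound on $\kappa$. For every fixed $\Gamma>1$, its length is NP-hard to approximate within a power of $n$, even in perfectly matched experiments with full compliance and a constant effect. The hardness comes from reweightings under which the regression extrapolates. In large experiments, randomization rules these out for the true weights. This gives a narrower interval that is computable by linear programming and contains the oracle estimate with prescribed probability.

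## 1 Introduction

Generalizing an experiment requires weights that make the study sample resemble a target population. Because those weights may omit a moderator, researchers report how far their estimate can move when the weights are perturbed. For a weighted mean, the calculation amounts to sorting (Aronow and Lee, 2013; Zhao et al., 2019).

Chen and Huang (2025) bring this approach to the target complier average causal effect (T-CACE). Their estimators are ratios, and the same unknown weights appear in the numerator and the denominator. In their Section 5.2 they state, without a reduction, that optimizing the ratio is NP-hard, and they bound its two parts separately. They treat covariate adjustment as a routine extension.

This paper asks which feature of the problem, if any, makes it hard. We find that the ratio causes no difficulty. Covariate adjustment does, once a perturbation can give some unit a negative implied regression weight. We call this *extrapolation*.

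We make three contributions. First, we compute the exact range whenever extrapolation is impossible, which always holds for the weighted and multiply robust estimators. Second, we prove that arbitrarily slight extrapolation makes the WLS problem NP-hard, and that unrestricted extrapolation makes it inapproximable within a polynomial factor. Third, we use randomization to remove the extrapolating weights from the analysis.

Section 2 gives notation and related work. Section 3 treats the tractable cases and Section 4 the hard ones. Section 5 develops the restricted interval, and Section 6 concludes. Proofs are in the Supplementary Materials. The paper is theoretical, and we do not reanalyze any data.

### 1.1 Motivating Example: Deep canvassing

In the canvassing application of Chen and Huang (2025), the first stage is about two thirds and the reported breakdown value of $\Gamma$ is $1.95$. Consider a stylized version with equal weights, no treated controls, two-thirds compliance, and $Y=D$. Every reweighting gives a complier effect of exactly $1$. At $\Gamma=2$, however, the numerator and denominator each range over $[1/3,8/9]$, so bounding them separately gives $[3/8,8/3]$. Solving the exact problem can therefore matter.

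The application also has 33 covariates, and its sensitivity plot is described as showing ranges of the WLS estimator (their §H.1). Whether such ranges can be computed is thus a practical question.

## 2 Background

For each study unit $i=1,\dots,n$ we observe an assignment $Z_i\in\{0,1\}$, a treatment received $D_i\in\{0,1\}$, an outcome $Y_i$, covariates $X_i\in\mathbb R^d$, and an estimated generalization weight $\hat w_i>0$. All inputs are rational. The columns of the matrix $X$ span the constant vector, and $[X\ Z]$ has full column rank. We write $\hat{\mathbb E}$ for the $\hat w$-weighted sample average.

The marginal sensitivity model replaces $\hat w_i$ by $r_i\hat w_i$, where
$$r\in\mathcal R_\Gamma:=[\Gamma^{-1},\Gamma]^n,\qquad \Gamma>1.$$
With these weights, the three estimators of Chen and Huang (2025) are as follows.

- The weighted estimator $\hat\tau_w(r)$ is the between-arm difference in weighted means of $Y$, divided by the same difference for $D$.
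- The WLS estimator $\hat\tau_{\rm wls}(r)$ is the coefficient of $Z$ in the weighted regression of $Y$ on $(Z,X)$, divided by the same coefficient for $D$.
- The multiply robust estimator $\hat\tau_{\rm mr}(r)$ takes the two differences of $\hat\tau_w(r)$ on residuals from fitted models, and adds to each the fitted contrast averaged over the target sample. The fits do not depend on $r$.

**Assumption 1 (Positive First Stage).** The denominator of the estimator under consideration is positive on $\mathcal R_\Gamma$.

Chen and Huang make the same assumption for $\hat\tau_w$ in their §E.3. We maintain it throughout. The ranges of the three estimators over $\mathcal R_\Gamma$ are then compact intervals, denoted $I_w(\Gamma)$, $I_{\rm wls}(\Gamma)$ and $I_{\rm mr}(\Gamma)$. These are ranges of estimates, and we do not claim that they are sharp identified sets.

Let $\sigma_i=2Z_i-1$. Regress $\sigma$ on $X$ with weights $r_i\hat w_i$, and let $\gamma(r)$ be the coefficient vector and $g(r)=X\gamma(r)$ the fitted values. Define
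$$v_i(r):=r_i\hat w_i\{\sigma_i-g_i(r)\}.$$
The normal equations say that $X^Tv(r)=0$. By the Frisch–Waugh–Lovell theorem,
$$\hat\tau_{\rm wls}(r)=\frac{v(r)^TY}{v(r)^TD},\qquad v(r)^TZ=\frac12\min_\gamma\sum_i r_i\hat w_i(\sigma_i-X_i^T\gamma)^2>0. \tag{1}$$
Up to normalization, $\sigma_iv_i(r)$ is the implied regression weight of unit $i$ (Chattopadhyay and Zubizarreta, 2023). We say that $r$ **extrapolates** if some implied weight is negative, that is, if $\sigma_ig_i(r)>1$ for some $i$.

Tractable sensitivity analyses of this kind usually have an objective that is linear or linear-fractional in the weights (Aronow and Lee, 2013; Zhao et al., 2019; Nie et al., 2021; Dorn and Guo, 2023; Asiaee et al., 2026). Tudball et al. (2020) cover regression and instrumental variable estimands defined by one scalar estimating equation, with no nuisance coefficients to refit. Wainstein and Hazlett (2025) study WLS under an omitted-variable parameterization. Gilstein and Leamer (1983) describe the set of weighted regression estimates, and Leamer (1984) gives ellipsoidal bounds when the weight matrix need not be diagonal.

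The closest complexity results concern the sample-deletion problem of Broderick et al. (2020). Moitra and Rohatgi (2022) solve its fractional version in time $n^{O(d^3)}$ and exclude exact algorithms with running time $n^{o(d)}$ under the Exponential Time Hypothesis. Freund and Hopkins (2023) and Rubinstein and Hopkins (2024) give further algorithms and certificates. That problem allows zero weights and charges for the weight removed. Here the weights stay within an arbitrarily narrow band and there is no budget. To our knowledge, no tractability threshold or inapproximability result was known for this problem.

We borrow two devices. Linearizing weight-times-residual products on a sign cell goes back to Oettli and Prager (1964) and is used by Moitra and Rohatgi (2022). Reducing maximum cut to a question about interval matrices is due to Poljak and Rohn (1993).

## 3 Computing the Range without Extrapolation

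The estimators are nonlinear in $r$, but (1) is linear-fractional in $v$. Let $\mathcal P_\Gamma$ be the set of $(v,\gamma)\in\mathbb R^{n+d}$ such that $X^Tv=0$ and
$$\Gamma^{-1}\hat w_i(1-\sigma_iX_i^T\gamma)\le\sigma_iv_i\le\Gamma\hat w_i(1-\sigma_iX_i^T\gamma)\quad\text{for all }i. \tag{2}$$

**Theorem 3.1 (Linear Programming Representation).**

(a) *$\mathcal P_\Gamma$ is the set of pairs $(v(r),\gamma(r))$ for which $r\in\mathcal R_\Gamma$ does not extrapolate. The minimum and maximum of $\hat\tau_{\rm wls}(r)$ over these $r$ are each given by one linear program.*

(b) *Suppose that $\max_i\sigma_ig_i(\mathbf 1)<1$. Then $\max_i\sigma_ig_i(r)<1$ for all $r\in\mathcal R_\Gamma$ if and only if $\max_{\mathcal P_\Gamma}\sigma_iX_i^T\gamma<1$ for every $i$.*

*Proof.* See §A.1.

Part (b) is a certificate. If $n$ further linear programs all have value below one, the interval from part (a) is the whole of $I_{\rm wls}(\Gamma)$.

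For general data, the hyperplanes $X_i^T\gamma=\sigma_i$ cut $\mathbb R^d$ into $O(n^d)$ cells. The same representation applies on each cell after reversing the appropriate inequalities in (2). The problem is therefore polynomial for fixed $d$.

A regression on the intercept alone never extrapolates. This settles the problem that Chen and Huang relax.

**Theorem 3.2 (Exact Ranges of the Weighted and Multiply Robust Estimators).** *Each endpoint of $I_w(\Gamma)$ and $I_{\rm mr}(\Gamma)$ is the value of one linear program. Moreover, $I_w(\Gamma)$ can be computed with $O(n\log n)$ arithmetic operations and comparisons.*

*Proof.* See §A.2.

The problem for $\hat\tau_w$ is therefore not NP-hard unless $\mathrm P=\mathrm{NP}$. Separate bounds do correctly determine whether $I_w(\Gamma)$ contains zero, since that depends only on the numerator. What they lose is information about the size of the effect.

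## 4 The Cost of Covariate Adjustment

We call a sample **balanced** if $\hat{\mathbb E}[\sigma X]=0$, or equivalently $g(\mathbf 1)=0$. We call it a **paired experiment** if $\hat w_i=1$, $D=Z$, and the units form treated–control pairs with identical covariates. Paired experiments are balanced, and they satisfy Assumption 1 by (1). All our hard instances are paired experiments.

### 4.1 A Sharp Threshold

Define
$$B^2:=\max_iX_i^T\big(\hat{\mathbb E}[XX^T]\big)^{-1}X_i,\qquad \kappa:=B\,\frac{\Gamma-\Gamma^{-1}}2,\qquad \varepsilon:=\frac{\Gamma^2-1}{\Gamma^2+1}.$$
We always have $B^2\ge d$. With equal weights, $B^2$ is $n$ times the largest leverage, so $B^2\le n$.

**Theorem 4.1 (Tractability Threshold for WLS).**

(a) *For every $r\in\mathcal R_\Gamma$, $\max_i|g_i(r)-g_i(\mathbf 1)|\le\kappa$. Hence two linear programs compute $I_{\rm wls}(\Gamma)$ whenever $\kappa+\max_i\sigma_ig_i(\mathbf 1)\le1$. For a balanced sample, this condition is $\kappa\le1$.*

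(b) *For every $\kappa_0>1$, deciding whether $0\in I_{\rm wls}(\Gamma)$ is NP-complete for paired experiments with $\kappa\le\kappa_0$. Here $\Gamma$ is part of the input.*

(c) *For every fixed rational $\Gamma>1$ and every $\delta>0$, the same problem is NP-hard for paired experiments in which $|g_i(r)|\le1+\delta$ for all $i$ and all $r\in\mathcal R_\Gamma$.*

*Proof.* See §B.2.

The constant $1$ in part (a) is thus optimal unless $\mathrm P=\mathrm{NP}$. In part (b), $\Gamma$ must be allowed to vary, because fixing both $\Gamma$ and $\kappa_0$ bounds $d$. Part (c) locates the boundary for fixed $\Gamma$: the problem is polynomial at $\delta=0$ and NP-hard at every $\delta>0$.

Since $D=Z$ in these instances, the hardness already applies to the WLS intent-to-treat estimate. Bounding the numerator and denominator separately does not avoid it.

### 4.2 Hardness of Approximation

One might accept a conservative interval that is only moderately too long. The next result shows that no efficient method can guarantee this unless $\mathrm P=\mathrm{NP}$.

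**Theorem 4.2 (Inapproximability of the WLS Range).** *Fix rationals $1<\Gamma\le\Gamma'$ with $\Gamma'^2-1<\frac{17}{16}(\Gamma^2-1)$. There is $c>0$ such that it is NP-hard to distinguish between*
$$I_{\rm wls}(\Gamma)\supseteq[-n^c,n^c]\qquad\text{and}\qquad I_{\rm wls}(\Gamma')\subseteq[1-n^{-c},1+n^{-c}].$$
*This holds for paired experiments in which the treated outcome exceeds the control outcome by exactly $1$ in every pair.*

*Proof.* See §B.3.

Taking $\Gamma'=\Gamma$ shows that the length of the range is NP-hard to approximate within a factor $n^c$, for every fixed rational $\Gamma>1$. Taking $\Gamma'>\Gamma$ covers the breakdown value $\Gamma^*:=\inf\{\Gamma:0\in I_{\rm wls}(\Gamma)\}$. It is NP-hard to approximate $\Gamma^{*2}-1$ within any factor below $17/16$.

The proof arranges the units in layers. Imbalance in one layer causes extrapolation in the next, which permits a larger imbalance there. The growth rate depends on the maximum cut of a graph, so a constant gap in cut size compounds over the layers.

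A polynomial approximation factor is attainable.

**Proposition 4.3 (Approximation by Median Regression).** *Suppose that the sample is balanced and $D=Z$. Let $\Delta=\min_{t,\beta}\hat{\mathbb E}|Y-tZ-X^T\beta|$, attained at $t=t^*$. Then*
$$\big[\hat\tau_{\rm wls}(\mathbf 1)\pm2\varepsilon\Delta\big]\subseteq I_{\rm wls}(\Gamma)\subseteq\big[t^*\pm2\Gamma^2(1+\kappa)\Delta\big].$$

*Proof.* See §B.4.

For paired experiments and fixed $\Gamma$, the best polynomial-time approximation factor therefore lies between $n^c$ and $O(\sqrt n)$, unless $\mathrm P=\mathrm{NP}$.

## 5 Practical Considerations

The purpose of a sensitivity interval is to contain the oracle estimate $\hat\tau_{\rm wls}(r^*)$, where $r^*$ corrects the weights for the omitted moderator. That moderator precedes assignment. In an experiment with equal allocation, the oracle weights should therefore leave the arms nearly balanced, and $g(r^*)$ should be small.

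For $0<\eta<1$, define
$$I^\eta(\Gamma):=\Big\{\hat\tau_{\rm wls}(r):r\in\mathcal R_\Gamma,\ \max_i|g_i(r)|\le\eta\Big\}.$$
Constraints on the oracle weights have been used to shorten sensitivity intervals by Tudball et al. (2020), Nie et al. (2021), and Dorn and Guo (2023). This particular constraint also removes the computational obstacle.

**Theorem 5.1 (Randomization-Restricted Interval).**

(a) *$I^\eta(\Gamma)$ is empty or an interval. It is computed by the two programs of Theorem 3.1(a) with the added constraints $|X_i^T\gamma|\le\eta$.*

(b) *$I^\eta(\Gamma)\subseteq I_{\rm wls}(\Gamma)$. In addition, each of its points equals $\hat\tau_w(r')$ for some $r'\in\mathcal R_{\Gamma_\eta}$, where $\Gamma_\eta=\Gamma\sqrt{(1+\eta)/(1-\eta)}$.*

(c) *Let $X$, $\hat w$ and $r^*\in\mathcal R_\Gamma$ be fixed before assignment. Partition the units into blocks of size at most $b$. Suppose that $\sigma$ is obtained from a fixed sign vector by flipping each block independently with probability $1/2$. Let $m=\sum_i\hat w_i/\max_i\hat w_i$, and suppose that*
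$$\eta:=\Gamma B\sqrt{2b\log(2n/\alpha)/m}<1.$$
*Then, with probability at least $1-\alpha$, $\max_i|g_i(r^*)|\le\eta$, so that $r^*$ is feasible for $I^\eta(\Gamma)$.*

*Proof.* See §C.1.

Part (c) covers individual, household and matched-pair randomization with equal allocation. When $\eta$ is small, part (b) places the new interval inside the WLS range and inside the unadjusted range at almost the same $\Gamma$.

The improvement can be large. On every instance constructed for Theorem 4.2, $I^\eta(\Gamma)\subseteq[1-n^{-c},1+n^{-c}]$, including those with $I_{\rm wls}(\Gamma)\supseteq[-n^c,n^c]$ (see §B.3). Adding a large multiple of a nonconstant covariate to $Y$ makes $I_w(\Gamma)$ arbitrarily long as well, and leaves $I^\eta(\Gamma)$ unchanged.

The statistical condition $\eta<1$ asks that $m$ be large compared with $b\Gamma^2B^2\log n$. More data can meet it, whereas replicating a sample does not reduce $\kappa$. Neither condition is automatic. With 33 linearly independent covariates, an intercept, $n=1079$ and $\Gamma=1.95$, we have $\kappa>4$, and $\eta>1$ at $\alpha=0.05$. In such a study one can try the certificate of Theorem 3.1(b). One can also report $I_{\rm mr}(\Gamma)$, which uses the covariates and is always tractable.

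## 6 Conclusion

Noncompliance does not make sensitivity analysis for the T-CACE computationally hard. Refitting a covariate adjustment under the perturbed weights does, as soon as the regression can extrapolate. In large randomized experiments, the extrapolating weights can be discarded while retaining the oracle estimate with high probability.

Two questions remain. We have not determined the optimal approximation exponent between $c$ and $1/2$. Our lower bounds also concern worst-case covariates of growing dimension, and the complexity for random covariates is open.

---

# Supplementary Materials

## A Proofs in Section 3

### A.1 Theorem 3.1 (Linear Programming Representation)

(a) We have $\sigma_iv_i(r)=r_i\hat w_i\{1-\sigma_ig_i(r)\}$. If $r$ does not extrapolate, the last factor is nonnegative, and (2) follows.

Conversely, let $(v,\gamma)\in\mathcal P_\Gamma$. Since $\Gamma>1$, (2) forces $a_i:=1-\sigma_iX_i^T\gamma\ge0$. Put $r_i=\sigma_iv_i/(\hat w_ia_i)$ if $a_i>0$. If $a_i=0$, then $v_i=0$, and we put $r_i=1$. Thus $r\in\mathcal R_\Gamma$ and $v_i=r_i\hat w_i(\sigma_i-X_i^T\gamma)$. The constraint $X^Tv=0$ is now the system of normal equations, so $\gamma=\gamma(r)$ and $v=v(r)$.

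The polyhedron $\mathcal P_\Gamma$ is bounded, because it lies in a continuous image of $\mathcal R_\Gamma$. Optimizing a ratio of linear functions with positive denominator over a bounded polyhedron is equivalent to one linear program (Charnes and Cooper, 1962). Apply this to (1).

(b) Necessity follows from (a). For sufficiency, suppose that $\max_i\sigma_ig_i(r)\ge1$ for some $r\in\mathcal R_\Gamma$. By continuity, this maximum equals $1$ at some point of the segment from $\mathbf 1$ to $r$. That point does not extrapolate, so it gives an element of $\mathcal P_\Gamma$ with $\sigma_iX_i^T\gamma=1$ for some $i$. ∎

### A.2 Theorem 3.2 (Exact Ranges of the Weighted and Multiply Robust Estimators)

When $X$ is the intercept alone, $\hat\tau_{\rm wls}=\hat\tau_w$. Every fitted value is then the weighted mean of $\sigma$, which lies in $(-1,1)$. Hence Theorem 3.1(a) covers all of $\mathcal R_\Gamma$.

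For $\hat\tau_{\rm mr}$, replace $Y_i$ by its residual plus $c_YZ_i$, where $c_Y$ is the fitted target contrast, and do the same for $D_i$. This turns $\hat\tau_{\rm mr}$ into $\hat\tau_w$. The proof of Theorem 3.1 did not require $D$ to be binary.

For the fast algorithm, let $m_z^+(t)$ and $m_z^-(t)$ be the largest and smallest weighted means of $Y-tD$ in arm $z$. Fix $z$, put $\psi(u)=\max(\Gamma u,u/\Gamma)$, and define
$$F_k(u)=\sum_{i:Z_i=z,\,D_i=k}\hat w_i\psi(Y_i-u),\qquad k=0,1.$$
Maximizing each term separately gives
$$\max_r\sum_{i:Z_i=z}r_i\hat w_i(Y_i-tD_i-u)=F_0(u)+F_1(u+t).$$
Thus $m_z^+(t)$ is the unique zero in $u$ of the right side.

If one of the two groups is empty, $m_z^+$ is affine and is found by sorting. Otherwise $F_0$ and $F_1$ are decreasing piecewise linear bijections of $\mathbb R$, which can be tabulated by sorting and cumulative sums. The graph of $m_z^+$ is the curve
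$$s\mapsto\big(F_1^{-1}(-s)-F_0^{-1}(s),\ F_0^{-1}(s)\big).$$
Its first coordinate is strictly increasing. It has at most $n$ knots, found by merging two sorted lists. The same argument with $\psi(u)=\min(\Gamma u,u/\Gamma)$ tabulates $m_z^-$.

Write $\hat\tau_w=\hat\tau^Y_w/\hat\tau^D_w$. The two arms use disjoint coordinates of $r$, so
$$m_1^+(t)-m_0^-(t)=\max_r\{\hat\tau^Y_w(r)-t\hat\tau^D_w(r)\}.$$
By Assumption 1, this function is strictly decreasing, and its zero is $\max I_w(\Gamma)$. One pass through its knots finds that zero. Replacing $Y$ by $-Y$ gives the other endpoint. ∎

## B Proofs in Section 4

Multiplying $r$ by a positive constant changes neither $g(r)$ nor the estimators. In this section we rescale $\mathcal R_\Gamma$ to $[1-\varepsilon,1+\varepsilon]^n$. For a balanced sample, (1) then gives
$$\frac{1-\varepsilon}2\sum_i\hat w_i\le v(r)^TZ\le\frac{1+\varepsilon}2\sum_i\hat w_i. \tag{3}$$

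### B.1 Normal Equations for Paired Experiments

We specify a paired experiment by a list of *profiles*. Profile $j$ consists of $m_j$ pairs with covariate row $x_j$. Write $\phi(t)=\max(1,|t|)$.

**Lemma B.1.** *Given $\gamma$ and numbers $q_j$, put $g_j=x_j^T\gamma$. There exists $r\in[1-\varepsilon,1+\varepsilon]^n$ with $\gamma(r)=\gamma$ and $\sum_{i\in j}v_i(r)=2q_j$ for all $j$ if and only if*
$$\sum_jq_jx_j=0,\qquad q_j=m_j\{-g_j+\varepsilon s_j\phi(g_j)\}\quad\text{for some }s_j\in[-1,1]. \tag{4}$$

*Proof.* Let $r_+$ and $r_-$ be the average multipliers of the treated and control units in profile $j$. They range independently over $[1-\varepsilon,1+\varepsilon]$, and
$$\sum_{i\in j}r_i(\sigma_i-g_j)=m_j\{r_+(1-g_j)-r_-(1+g_j)\}.$$
This quantity fills the interval with center $-2m_jg_j$ and radius $\varepsilon m_j(|1-g_j|+|1+g_j|)=2\varepsilon m_j\phi(g_j)$. The first condition in (4) is the system of normal equations. ∎

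We use three consequences. First, $|q_j|\le2m_j\phi(g_j)$. Second, the solutions of (4) are closed under negating $(\gamma,s,q)$. Third, a profile whose units all have outcome $y_j$ contributes $2q_jy_j$ to $v^TY$.

Below, each edge $\{a,b\}$ of a graph gives two *arcs*, $(a,b)$ and $(b,a)$. Standard basis vectors are denoted by $e$ with a subscript.

### B.2 Theorem 4.1 (Tractability Threshold for WLS)

**Part (a).** This is an ellipsoidal bound of the type in Leamer (1984), and we prove it directly. Put $h=g(r)-g(\mathbf 1)$ and $u=\sigma-g(\mathbf 1)$. The two sets of normal equations give $\hat{\mathbb E}[uh]=0$ and $\hat{\mathbb E}[r(u-h)h]=0$. Also $\hat{\mathbb E}u^2\le1$. Hence
$$\hat{\mathbb E}h^2=\hat{\mathbb E}[(r-1)(u-h)h]\le\varepsilon\,(1+\hat{\mathbb E}h^2)^{1/2}(\hat{\mathbb E}h^2)^{1/2}.$$
It follows that $(\hat{\mathbb E}h^2)^{1/2}\le\varepsilon/\sqrt{1-\varepsilon^2}=(\Gamma-\Gamma^{-1})/2$. Since $h$ is in the column space of $X$, Cauchy–Schwarz gives $|h_i|\le B(\hat{\mathbb E}h^2)^{1/2}\le\kappa$. Theorem 3.1(a) gives the rest.

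**Membership in NP.** By the Schur complement formula, $v(r)^TY$ has the sign of
$$\det\big([X\ Z]^T\operatorname{diag}(r_i\hat w_i)[X\ Y]\big).$$
This determinant is affine in each $r_i$, so its extremes occur at vertices of the box. Thus $0\in I_{\rm wls}(\Gamma)$ exactly when it is nonpositive at some vertex and nonnegative at some vertex.

**The construction.** Take a graph on vertices $1,\dots,N$ with $E\ge1$ edges and maximum cut size $C$. Deciding whether $C\ge C_0$, for a given positive integer $C_0$, is NP-complete (Garey et al., 1976). Fix a rational $\zeta\in(0,1/2]$ and an integer $J\ge1$, and set
$$\nu=\frac{\zeta\varepsilon(1-\varepsilon)}{5E},\qquad P=\Big\lceil\frac{16E}{\nu\varepsilon^3}\Big\rceil.$$
The coordinates of $\gamma$ are $\theta_+,\theta_-,\theta_1,\dots,\theta_N,\theta_*$. There are three kinds of profile.

- *Strata.* The rows $e_+$ and $e_-$ have $JP$ pairs each. The rows $e_1,\dots,e_N$ have $P$ pairs each. All outcomes are $0$.
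- *Probes.* For each arc $(a,b)$ and each $y\in\{-1,1\}$, there is one pair with both outcomes equal to $y$ and with row
$$x_{ab}=\frac{1+\varepsilon}{2\varepsilon}e_+-\frac{1-\varepsilon}{2\varepsilon}e_-+\zeta(e_a-e_b).$$
- *Offset.* The row $e_*$ has $P$ pairs, with treated outcome $t>0$ and control outcome $0$. We choose $t$ below.

Every row sums to one, so $X$ spans the constant. The strata and offset give $X$ full column rank. Since $\sigma$ is orthogonal to $X$, the matrix $[X\ Z]$ also has full column rank.

The offset is decoupled from the other profiles. Its contribution to $v^TY$ is $tP\cdot2r_+r_-/(r_++r_-)$, with minimum $(1-\varepsilon)tP$. Let $\Phi$ be the maximum of $\sum_{\rm probes}q_jy_j$ subject to (4). By symmetry under negation,
$$\min_rv(r)^TY=(1-\varepsilon)tP-2\Phi. \tag{5}$$
The two probes on an arc have the same fitted value and opposite outcomes. Therefore
$$\sum_{\rm probes}q_jy_j\le H(\gamma):=2\varepsilon\sum_{(a,b)}\phi(x_{ab}^T\gamma),$$
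with equality when $s_j=y_j$ on all probes.

**The maximum of $H$ on a cube.** Suppose that all coordinates of $\gamma$ lie in $[-\varepsilon,\varepsilon]$. The two arcs of an edge have fitted values $p\pm u$, where $|p|\le1$ and $u=\zeta|\theta_a-\theta_b|\le1$. By convexity in $p$,
$$\phi(p+u)+\phi(p-u)\le2+u,$$
with equality at $p=1$. The value $p=1$ occurs when $\theta_+=\varepsilon$ and $\theta_-=-\varepsilon$. Also by convexity, the maximum of $\sum_{\rm edges}|\theta_a-\theta_b|$ on the cube is $2\varepsilon C$. Hence the maximum of $H$ on the cube is
$$\Phi_0=4\varepsilon(E+\zeta\varepsilon C).$$

**Comparing $\Phi$ with $\Phi_0$.** Let $\rho$ be the largest absolute value of a stratum coordinate. A probe row has entries at most $1/\varepsilon$ in absolute value and $\ell_1$ norm at most $2/\varepsilon$. The $4E$ probes therefore contribute at most $16E\phi(\rho)/\varepsilon^2\le\varepsilon\nu P\phi(\rho)$, in absolute value, to any normal equation. After division by the size of the stratum, the equation for a stratum coordinate $\theta$ is
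$$\theta=\varepsilon s\phi(\theta)+\xi,\qquad|\xi|\le\varepsilon\nu\phi(\rho). \tag{6}$$
Here $\xi$ depends only on $\gamma$ and on the values $s_j$ of the probes.

Equation (6) gives $\rho\le\varepsilon(1+\nu)\phi(\rho)$. Since $\varepsilon(1+\nu)<1$, we obtain $\rho\le\varepsilon(1+\nu)$. Using $\phi((1+\nu)u)\le(1+\nu)\phi(u)$, we conclude that $\Phi\le(1+\nu)\Phi_0$.

For the reverse bound, let $\gamma$ be $1-\nu$ times a maximizer of $H$ on the cube, with $\theta_*=0$. Set $s_j=y_j$ on the probes and $s=0$ on the offset. Then $|\theta-\xi|\le\varepsilon$ in (6), so each stratum equation has a solution $s\in[-1,1]$. Using $\phi((1-\nu)u)\ge(1-\nu)\phi(u)$, we get $\Phi\ge(1-\nu)\Phi_0$. Thus
$$|\Phi-\Phi_0|\le\nu\Phi_0\le8\nu\varepsilon E<2\zeta\varepsilon^2.$$

Choose $t$ so that $(1-\varepsilon)tP=8\varepsilon\{E+\zeta\varepsilon(C_0-\tfrac12)\}$. Then (5) is nonpositive exactly when $C\ge C_0$. Since $v(\mathbf 1)^TY=tP>0$,
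$$0\in I_{\rm wls}(\Gamma)\iff C\ge C_0.$$

**Part (c).** Take $J=1$ and $\zeta\le\min(1/2,\delta/3)$. The instance has polynomial size. The strata and offset have $|g|<1$. The probes have $|g|\le(1+\nu)(1+2\zeta\varepsilon)\le1+3\zeta\le1+\delta$.

**Part (b).** Fix an integer $L\ge2$. Take $\zeta=1/2$, $J=L(N+2)$ and $\Gamma=1+1/J$. Then $1/(2J)\le\varepsilon\le1/J$, so the instance again has polynomial size.

The number of pairs is at most $(2J+N+2)P$. Dropping the probes from $\sum_jm_jx_jx_j^T$ gives a diagonal lower bound on that matrix. It follows that
$$B^2\le(2J+N+2)\Big\{\frac{1+\varepsilon^2}{2J\varepsilon^2}+1\Big\}.$$
Consequently,
$$\kappa^2=\frac{\varepsilon^2B^2}{1-\varepsilon^2}\le\Big(1+\frac1{2L}\Big)\frac{(1+1/J)^2}{1-1/J^2}\le\Big(1+\frac1{2L}\Big)\frac{L+1}{L-1}.$$
This is at most $\kappa_0^2$ when $L$ is a sufficiently large constant. ∎

### B.3 Theorem 4.2 (Inapproximability of the WLS Range)

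We use the following theorem of Håstad (2001), whose proof employs the gadgets of Trevisan et al. (2000). For every $\varrho<17/16$ there are rationals $0<c_0<c_1<1$, with $c_1>\varrho c_0$, for which it is NP-hard to distinguish these two kinds of loopless multigraph:

- those with a cut containing at least a fraction $c_1$ of the edges;
- those in which every cut contains at most a fraction $c_0$ of the edges.

We take $\varrho=(\Gamma'^2-1)/(\Gamma^2-1)$. We may assume that there are no isolated vertices and that the number of edges $E$ exceeds any given constant.

**Constants.** Let $\varepsilon'\ge\varepsilon$ correspond to $\Gamma'$. For $p\in(0,1)$, the map $x\mapsto\varepsilon\{p+(1-p)x\}$ has slope below one. Its fixed point lies in $(0,1)$ and satisfies
$$\frac{x}{1-x}=\frac{p(\Gamma^2-1)}2.$$
The fixed point for $(\varepsilon',c_0)$ is therefore smaller than the one for $(\varepsilon,c_1)$. Choose rationals $\lambda_0<\lambda<\lambda_1$ strictly between them. Then there is a rational $\nu\in(0,1-\varepsilon')$ with
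$$\varepsilon'\{c_0+(1-c_0)\lambda_0\}\le\lambda_0-2\nu,\qquad\varepsilon\{c_1+(1-c_1)\lambda_1\}\ge\lambda_1+\nu. \tag{7}$$
Fix integers $M\ge1/\nu$ and $Q\ge16M^2/\nu$, and put $\mu_0=2M\lambda_0$ and $\mu_1=2M\lambda_1$. By (7), $1\le\mu_0<\mu_1\le2M$ and $M\varepsilon\ge1$. None of these constants depends on the graph.

**The construction.** Let $K=\lceil\log_2(32E^2)\rceil$. There is a coordinate $\theta_{\ell,k}$ of $\gamma$ for each layer $\ell=0,\dots,K$ and each vertex $k$. For each $(\ell,k)$, each arc $(a,b)$ and each label in $\{-1,1\}$, create a profile with $\deg(k)Q^{K-\ell}$ pairs and row
$$e_{\ell,k}+M(e_{\ell-1,a}-e_{\ell-1,b}).$$
The second term is omitted when $\ell=0$. We say that these profiles *belong to* $(\ell,k)$.

Every row sums to one, and the rows belonging to $(\ell,k)$ average to $e_{\ell,k}$. The rank conditions follow as in §B.2. Layer $K$ has $T=8E^2$ pairs, and
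$$n\le32E^2Q^K\le(2Q)^K=E^{O(1)}.$$

Let $y_j$ be the label of profile $j$ if it is in layer $K$, and $0$ otherwise. Give unit $i$ of profile $j$ the outcome $Y_i=Z_i+\Lambda y_j$, where $\Lambda=n/\{T(2M\lambda)^K\}$. Then
$$\hat\tau_{\rm wls}(r)-1=\frac{2\Lambda\sum_jq_jy_j}{v(r)^TZ},\qquad\sum_jq_jy_j=\varepsilon\sum_{j\in\text{layer }K}m_js_jy_j\phi(g_j). \tag{8}$$
The second identity holds because the terms $-m_jg_j$ cancel between opposite labels.

**The normal equations.** Fix $(\ell,k)$ and write $\theta=\theta_{\ell,k}$. Its profiles have fitted values $\theta+f_{ab}$, where $f_{ab}=M(\theta_{\ell-1,a}-\theta_{\ell-1,b})$, or $f_{ab}=0$ if $\ell=0$. The $f_{ab}$ average to zero over the arcs.

These profiles contain $4E\deg(k)Q^{K-\ell}$ pairs. The other profiles that involve the coordinate $(\ell,k)$ are in layer $\ell+1$. They contain $2/Q$ times as many pairs and have entry $\pm M$ in that coordinate. The corresponding equation in (4) is therefore
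$$\theta=\varepsilon\operatorname{avg}\{s\,\phi(\theta+f_{ab})\}+\xi,\qquad|\xi|\le\frac{4M}Q\max_{j\in\text{layer }\ell+1}\phi(g_j). \tag{9}$$
The average is over the profiles belonging to $(\ell,k)$. The term $\xi$ depends only on $\gamma$ and on the values $s_j$ in layer $\ell+1$, and it is zero when $\ell=K$. By the choice of $Q$,
$$\phi(g_j)\le4M|\theta|\ \text{ throughout layer }\ell+1\quad\Longrightarrow\quad|\xi|\le\nu|\theta|. \tag{10}$$
Pairing opposite arcs and using $|\theta+f|+|\theta-f|=2\max(|\theta|,|f|)$, we also have
$$A\le\operatorname{avg}\phi(\theta+f_{ab})\le1+A,\qquad A:=\frac1E\sum_{\rm edges}\max(|\theta|,|f_{ab}|). \tag{11}$$

**Case 1: Every cut has fraction at most $c_0$.** Consider any solution of (4) with $\varepsilon'$ in place of $\varepsilon$. We claim that $|\theta_{\ell,k}|\le\mu_0^\ell$ for all $(\ell,k)$.

Suppose instead that $\rho:=\max_{\ell,k}|\theta_{\ell,k}|/\mu_0^\ell>1$, and consider (9) at a maximizing coordinate, so that $|\theta|=\rho\mu_0^\ell>1$. In layer $\ell+1$ we have $|g_j|\le(\mu_0+2M)|\theta|\le4M|\theta|$. Hence $|\xi|\le\nu|\theta|$ by (10).

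If $\ell=0$, then (9) gives $|\theta|\le(\varepsilon'+\nu)|\theta|$, a contradiction.

If $\ell\ge1$, put $F=|\theta|/\lambda_0=2M\rho\mu_0^{\ell-1}\ge2M$. The quantity $A$ is convex in the coordinates of layer $\ell-1$, and these lie in the cube of radius $\rho\mu_0^{\ell-1}$. At a vertex of that cube, $|f_{ab}|=F$ on the edges of a cut and $f_{ab}=0$ on the other edges. Hence $A\le F\{c_0+(1-c_0)\lambda_0\}$. Now (7), (9) and (11) give
$$\lambda_0F\le1+(\lambda_0-2\nu)F+\nu F.$$
This says that $\nu F\le1$, which contradicts $F\ge2M\ge2/\nu$. The claim follows.

In layer $K$ we therefore have $\phi(g_j)\le3M\mu_0^K$. By (3) and (8),
$$|\hat\tau_{\rm wls}(r)-1|\le\frac{12M}{1-\varepsilon'}\Big(\frac{\lambda_0}\lambda\Big)^K\quad\text{for all }r\in\mathcal R_{\Gamma'}. \tag{12}$$

**Case 2: Some cut has fraction at least $c_1$.** Let $\chi_k\in\{-1,1\}$ describe the cut. Set
$$\theta_{\ell,k}=\chi_k\frac\varepsilon2\mu_1^\ell\quad(\ell<K),\qquad\theta_{K,k}=0.$$
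We choose the $s_j$ from the last layer to the first so that (9) holds. In layer $K$, take $s_j=y_j$. Opposite labels cancel, so both sides of (9) vanish.

Now let $\ell<K$, and suppose that the $s_j$ in layer $\ell+1$ have been chosen. In that layer $|g_j|\le(\mu_1+2M)|\theta|\le4M|\theta|$, and also $4M|\theta|\ge2M\varepsilon\ge1$. Hence $|\xi|\le\nu|\theta|$ by (10). A common value $s\in[-1,1]$ for the profiles belonging to $(\ell,k)$ then solves (9), provided that
$$\varepsilon\operatorname{avg}\phi(\theta+f_{ab})\ge(1+\nu)|\theta|.$$
For $\ell=0$, the left side is $\varepsilon=2|\theta|$. For $\ell\ge1$, put $F=|\theta|/\lambda_1$, which equals $|f_{ab}|$ on the cut edges. By (11) and (7), the left side is at least
$$\varepsilon F\{c_1+(1-c_1)\lambda_1\}\ge(\lambda_1+\nu)F\ge(1+\nu)|\theta|.$$
This completes the construction of a solution of (4).

In layer $K$, the profiles on cut edges have $|g_j|=M\varepsilon\mu_1^{K-1}\ge\varepsilon\mu_1^K/2$. Thus $\sum_jq_jy_j\ge\varepsilon^2c_1T\mu_1^K/2$. Apply (3) and (8) to this solution and to its negative. We obtain
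$$I_{\rm wls}(\Gamma)\supseteq\Big[1\pm\varepsilon^2c_1\Big(\frac{\lambda_1}\lambda\Big)^K\Big]. \tag{13}$$

**Conclusion.** Choose $c>0$ with $(2Q)^c<\min(\lambda_1/\lambda,\lambda/\lambda_0)$. Since $n\le(2Q)^K$, (12) and (13) give the two alternatives of the theorem for all sufficiently large $E$. ∎

If $\max_i|g_i(r)|\le1$, then $\phi(g_j)=1$ in (8), and the bound in (12) holds at that $r$ for every graph. This proves the statement about $I^\eta(\Gamma)$ in Section 5.

### B.4 Proposition 4.3 (Approximation by Median Regression)

By linear programming duality, there is $s\in[-1,1]^n$ with $\hat{\mathbb E}[sX]=0$, $\hat{\mathbb E}[sZ]=0$ and $\hat{\mathbb E}[sY]=\Delta$. Take $r_i=1\pm\varepsilon\sigma_is_i$. Then $\hat{\mathbb E}[r\sigma X]=0$, so $g(r)=0$ and $v_i(r)=\hat w_i(\sigma_i\pm\varepsilon s_i)$. Since $v(r)^TZ=\frac12\sum_i\hat w_i$, equation (1) gives $\hat\tau_{\rm wls}(r)=\hat\tau_{\rm wls}(\mathbf 1)\pm2\varepsilon\Delta$. This proves the first inclusion.

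For the second, let $u$ be the residual vector of the median regression. For every $r$,
$$\hat\tau_{\rm wls}(r)-t^*=\frac{v(r)^Tu}{v(r)^TZ}.$$
Theorem 4.1(a) gives $|v_i(r)|\le(1+\varepsilon)(1+\kappa)\hat w_i$. Combine this with (3) and $(1+\varepsilon)/(1-\varepsilon)=\Gamma^2$. ∎

## C Proofs in Section 5

### C.1 Theorem 5.1 (Randomization-Restricted Interval)

(a) A multiplier with $\max_i|g_i(r)|\le\eta<1$ does not extrapolate. By Theorem 3.1(a), the feasible pairs $(v,\gamma)$ are exactly the points of $\mathcal P_\Gamma$ that satisfy the added linear constraints.

(b) The first claim is immediate. For the second, let $r$ be feasible and put $r_i'=r_i\{1-\sigma_ig_i(r)\}$, so that $v_i(r)=\sigma_ir_i'\hat w_i$. Since $\sum_iv_i(r)=0$, the weights $r_i'\hat w_i$ have the same total in both arms. Hence
$$\hat\tau_w(r')=\frac{v(r)^TY}{v(r)^TD}=\hat\tau_{\rm wls}(r).$$
Finally, $r_i'\in[(1-\eta)/\Gamma,(1+\eta)\Gamma]$. Dividing $r'$ by $\sqrt{1-\eta^2}$ places it in $\mathcal R_{\Gamma_\eta}$ without changing the estimate.

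(c) Put $W_j=r_j^*\hat w_j$ and $A=\sum_jW_jX_jX_j^T$. Then $g_i(r^*)=\sum_jH_{ij}\sigma_j$, where $H_{ij}=W_jX_i^TA^{-1}X_j$ does not depend on the assignment. Since $A\succeq\Gamma^{-1}\sum_j\hat w_jX_jX_j^T$,
$$\sum_jH_{ij}^2\le\Big(\max_jW_j\Big)X_i^TA^{-1}X_i\le\frac{\Gamma^2B^2}m.$$
Grouping by blocks writes $g_i(r^*)$ as a linear combination of independent fair signs. By Cauchy–Schwarz, the squared coefficients sum to at most $b\Gamma^2B^2/m$. Hoeffding's inequality gives
$$\mathbb P\{|g_i(r^*)|>\eta\}\le2\exp\Big(-\frac{m\eta^2}{2b\Gamma^2B^2}\Big)=\frac\alpha n.$$
A union bound over $i$ completes the proof. ∎
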